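# ON STABLE BASES OF SUPER-EXPONENTIAL DECAY FOR HISTOSPLINES ON RANDOMLY PERTURBED PARTITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A histospline is the smoothest function having prescribed integrals over the regions of a partition. In one variable the histosplines have a B-spline basis. In $d\ge2$ variables the stable bases in the literature have at best exponential decay estimates. We show that a small random change of the regions produces stable bases which decay faster. The domain is a cube or the whole space, and the regions have comparable sizes.

For the iterated Laplacian in $R^d$, and for second order symmetric elliptic forms with bounded measurable coefficients in two variables, it is enough to perturb the vertices of a triangulation. Almost surely there is then a Riesz basis whose members decay like $\exp(-cr^{d/(d-1)})$ beyond random radii with light tails. In the plane this is Gaussian decay. For symmetric elliptic forms of any order with bounded measurable coefficients, in any dimension, thin random notches give such a basis with $r/\log^2r$ in place of $r$. The constants do not depend on the number of regions. For the iterated Laplacian in $R^d$, no partition into regions of comparable size admits an exponent larger than $d/(d-1)$.

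AMS Subject Classifications: 41A15, 41A63, 65N30.

Key Words: Laplacian histosplines, B-splines, Aggregated data, Random partitions, Thin plate splines, Super-localization.

## SIGNIFICANCE AND EXPLANATION

A smooth density map fitted to regional totals is most conveniently stored as a sum of bell-shaped functions, one for each region. These should be far from linearly dependent, and each should be negligible outside a few regions. With the known planar bases, a tolerance $\varepsilon$ calls for about $(\log1/\varepsilon)^2$ regions per function. We show, for the planar problems described above, that the order $\log1/\varepsilon$ suffices once the boundaries have been moved slightly at random. Irregularity helps here, because a regular grid hides certain oscillating solutions of the underlying differential equation and a perturbed grid detects them.

## 1. Introduction

Suppose that a population has been counted in regions $\Omega_1,\Omega_2,\dots$ which partition a domain $\Omega\subset R^d$, and that a smooth map of its density is wanted. Dyn and Wahba [7] studied the function $u$ which has the given volumes $\int_{\Omega_i}u$ and minimizes a roughness $A(u,u)$, where

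$$A(u,v)=\sum_{|\alpha|=|\beta|=m}\int_\Omega a_{\alpha\beta}D^\alpha u\,D^\beta v,\qquad a_{\alpha\beta}\in L^\infty(\Omega).\tag{1.1}$$

Their principal example is

$$J_m(u)=\sum_{|\alpha|=m}\frac{m!}{\alpha!}\int_\Omega(D^\alpha u)^2 .\tag{1.2}$$

In that case $\Delta^mu$ is constant on each region, and they called $u$ a Laplacian histospline, by analogy with the univariate splines of even degree. We write $S$ for the linear space of all the minimizers, and call its members histosplines for any $A$.

Univariate splines owe much of their usefulness to the B-splines, which are both stable and local. We ask how much of this survives in several variables. Take the size of a region as the unit of length.

**Problem B:** Find a basis $\{B_i\}$ of $S$, with condition number independent of the number of regions, such that $B_i$ decays as fast as possible with the distance $r$ from $\Omega_i$.

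We find that the answer is governed by the exponent

$$p=\frac d{d-1}.$$

The domain is a cube or $R^d$, with $d\ge2$, and the regions have comparable sizes. There are three main results.

1. Displace the interior vertices of a triangulation independently, by an arbitrarily small fixed fraction of the mesh size. Then almost surely $S$ has a stable basis with decay $\exp(-cr^p)$. This holds for constant coefficients on $R^d$, for $J_1$ on a cube, and for all coefficients when $d=2$, $m=1$ (Theorem 5.1).
2. Cut thin random notches in the regions of any such partition. Then for every symmetric uniformly elliptic form (1.1) there is almost surely a stable basis with decay $\exp(-c(r/\log^2r)^p)$ (Theorem 6.1).
3. For $J_m$ on $R^d$, no partition admits a stable basis with decay $\exp(-cr^{p'})$, $p'>p$ (Theorem 7.1).

In the first two statements the decay of $B_i$ is exponential up to a random radius $r_i$, and has the stated rate beyond it. All moments of $r_i$ are bounded independently of the number of regions.

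Earlier work on Problem B comes from two directions. For point data, Dyn, Levin and Rippa [6] and Rabut [18] formed bell-shaped functions of algebraic decay by differencing the fundamental solution. The Lagrange basis decays exponentially. See Madych and Nelson [15] for lattices, and Hangelbroek, Narcowich and Ward [10], who follow Matveev, for scattered points. Corollary 5.1 below gives Gaussian decay for thin plate splines on randomly perturbed points in the plane.

For volume data and rough coefficients, $S$ is a basic trial space of numerical homogenization. Exponentially decaying bases in that setting are due to Målqvist and Peterseim [16] and Owhadi [17]. Hauck and Peterseim [12] observed faster decay for $m=1$ and conjectured the rate $\exp(-cr^p)$. Their error analysis assumes in addition that the localized sources form a stable basis. Freese, Hauck, Keil and Peterseim [9] avoid this assumption by changing the space.

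The closest work is that of Hauck, Ma and Peterseim [11], who prove super-exponential localization for the best single source on each patch. That source is found by a dimension count, which does not show that the sources on different patches are independent. Theorem 6.2 gives localization and stability together, on perturbed partitions. We make no such assertion for the unperturbed Cartesian mesh, or for the particular rule by which sources are selected in [12].

In Section 2 we reduce Problem B to an inequality which bounds a local solution of the homogeneous equation by its volumes. Section 3 counts local solutions, and Section 4 introduces the random partitions. The inequality is proved in Sections 5 and 6, and the lower bound in Section 7. The idea that random observations can be nearly as informative as the best linear ones is familiar from sampling theory; see Krieg and Ullrich [13].

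## 2. Histosplines on Regular Partitions.

Let $\Omega=(0,M)^d$, with $M$ a sufficiently large integer, or let $\Omega=R^d$ and $M=\infty$. Let $H$ be $H^m(\Omega)$, which gives the natural boundary conditions, or $H_0^m(\Omega)$. We assume that the matrix $(a_{\alpha\beta}(x))$ is symmetric, bounded and uniformly positive definite.

Distances are taken in the maximum norm, and $Q(x,r)=\{y\in\Omega:|y-x|<r\}$. The Sobolev seminorms and norms on $U$ are $|v|_{j,U}$ and $\|v\|_{j,U}$. We omit $U$ when $U=\Omega$. We write $\|v\|$ for $\|v\|_m$, and $\|\cdot\|_*$ for the dual norm.

A partition of $\Omega$ into measurable sets is *regular* if there are points $x_i$ and a constant $\Lambda\geq 1$ with

$$x_i+(-1/\Lambda,1/\Lambda)^d\subset\Omega_i\subset Q(x_i,\Lambda).$$

Positive constants $C,c$ may depend on $d$, $m$, $\Lambda$, the ellipticity bounds, and the number $\delta$ of Section 4. They never depend on $M$. Put

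$$L_iv=\int_{\Omega_i}v,\qquad [v]_U=\max\{|L_iv|:\Omega_i\subset U\},$$

$$S=\{u\in H:\ A(u,w)=0\text{ for all }w\in H\text{ with all }L_iw=0\}.$$

Let $b_i$ be translates of a fixed smooth function, with $b_i$ supported in the cube about $x_i$ and $L_ib_i=1$.

For open $U$, let $H(U)$ consist of the members of $H$ vanishing outside $U$. The *local solutions* in $U$ form the space

$$\mathcal N(U)=\{v\in H:\ A(v,w)=0\text{ for all }w\in H(U)\}.$$

Suppose that $U'\subset U$ are the intersections with $\Omega$ of two boxes, the larger obtained by moving each face of the smaller outward by $s$. Testing with $\eta v$, where $\eta$ is a cutoff between the boxes, gives the Caccioppoli inequality

$$|v|_{m,U'}^2\le C|v|_{m,U}\sum_{j<m}s^{j-m}|v|_{j,U\setminus U'},\qquad v\in\mathcal N(U).\tag{2.1}$$

The first two lemmas are standard; compare [5], [16], [17].

**Lemma 2.1:** There is a constant $R_0$ such that, for $Q=Q(x,R_0)$ and $x\in\overline\Omega$,

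$$\|v\|_{m,Q}\le C(|v|_{m,Q}+[v]_Q).$$

**Proof:** Cover $Q=Q(x,R)$ with bounded overlap by subcubes of side $5\Lambda$. Each contains a region, so the Poincaré inequality gives

$$\|v\|_{0,Q}\le C|v|_{1,Q}+CR^{d/2}[v]_Q .$$

Also $|v|_{1,Q}\le C(R^{-1}\|v\|_{0,Q}+R^{m-1}|v|_{m,Q})$. For a large fixed $R$ the term containing $R^{-1}$ can be absorbed. Interpolation bounds the intermediate derivatives. ∎

**Lemma 2.2:** Let $U\subset\Omega$ be open, and let $U_r$ be the set of its points at distance more than $r$ from $\Omega\setminus U$. Suppose that $w\in H$ satisfies $L_iw=0$ whenever $\Omega_i\subset U$, and that $A(w,w')=0$ for every $w'\in H(U)$ with zero volumes. Then

$$\|w\|_{m,U_r}\le Ce^{-cr}\|w\|.$$

**Proof:** Let $a$ be a large constant and $r\ge a$. Let $\eta$ be a smooth cutoff equal to 1 on $U_{r+1}$ and to 0 outside $U_r$. Test with $w'=\eta w-\sum L_i(\eta w)b_i$. Only regions in $D=U_{r-2\Lambda}\setminus U_{r+1+2\Lambda}$ contribute to the sum. With $E(r)=|w|^2_{m,U_r}$, Lemma 2.1 gives

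$$E(r+a)\le C\|w\|_{m,D}^2\le C'\big(E(r-a)-E(r+a)\big).$$

Thus $E$ decreases geometrically. Lemma 2.1 then bounds the full norm. ∎

By Lemma 2.1, $A$ is coercive on the functions with zero volumes. Correcting $\sum s_ib_i$ by such a function, we see that each square summable sequence $(s_i)$ is the sequence of volumes of exactly one $u\in S$, and that

$$c\sum s_i^2\le\|u\|_0^2\le\|u\|^2\le C\sum s_i^2 .\tag{2.2}$$

Moreover $A(u,\cdot)=\sum A(u,b_i)L_i$, which is the characterization found in [7]. The Lagrange functions $\psi_i\in S$, defined by $L_j\psi_i=\delta_{ij}$, satisfy by Lemma 2.2

$$\|\psi_i\|_{m,\Omega\setminus Q(x_i,r)}\le Ce^{-cr}.\tag{2.3}$$

We now state the inequality which allows (2.3) to be improved. Fix $C_0\ge1$. For $k\in Z^d\cap\overline\Omega$, $R\ge R_0$ and $\lambda\ge1$, we say that $G(k,R,\lambda)$ holds if

$$\|v\|_{m,Q(k,1)}\le e^{C_0\lambda}[v]_{Q(k,R)}+e^{-\lambda}\|v\|\qquad\text{for all }v\in\mathcal N(Q(k,R)).\tag{2.4}$$

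This property persists when $R$ is increased. If $R>M$ it holds for all large $\lambda$ by Lemma 2.1, since then $|v|_m=0$.

We shall need (2.4) with $\lambda$ much larger than $R$. On the square grid in $R^2$ it then fails for $J_m$, because the harmonic function $e^{2\pi x_2}\sin2\pi x_1$ has zero volumes.

A *source* will mean a finite sum $g=\sum\gamma_iL_i$, and its *size* is $\sum|\gamma_i|$. We identify it with the step function $\sum\gamma_i\chi_{\Omega_i}$.

**Lemma 2.3:** Suppose that $G(k,R,\lambda)$ holds, and put $Q=Q(k,R)$. Let $f$ be a linear functional on $H$ with $|f(v)|\le\|v\|_{m,Q(k,1)}$. Then there are $u\in H(Q)$ and a source $g$ of size at most $e^{C_0\lambda}$, involving only regions in $Q$, such that

$$\|f+g-A(u,\cdot)\|_*\le e^{-\lambda},\qquad\|u\|\le CR^{2m}e^{C_0\lambda}.$$

**Proof:** Apply the Hahn–Banach theorem to the space of pairs $((L_iv)_{\Omega_i\subset Q},v)$, $v\in\mathcal N(Q)$, normed by the right side of (2.4). We obtain a source $g$ of the stated size and a functional $f'$ with $\|f'\|_*\le e^{-\lambda}$, such that $F=f+g-f'$ vanishes on $\mathcal N(Q)$.

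If $Q\ne\Omega$, some face of $Q$ is interior to $\Omega$. Integration from that face gives $\|w\|\le CR^m|w|_m$ on $H(Q)$. If $Q=\Omega$, the same inequality holds on $H_0^m$, and on $H^m$ modulo the polynomials of degree less than $m$, which $F$ annihilates.

In every case there is $u\in H(Q)$ with $A(u,\cdot)=F$ on $H(Q)$ and $\|u\|\le CR^{2m}\|F\|_*$. Both sides vanish on $\mathcal N(Q)$, and $H=H(Q)+\mathcal N(Q)$. Hence they agree on $H$. ∎

Fix $K\ge1$ and one of the following pairs of functions:

$$R(\lambda)=K\lambda^{1/p},\qquad\omega(r)=r^p;\tag{2.5}$$

$$R(\lambda)=K\lambda^{1/p}\log^2\lambda,\qquad\omega(r)=(r/\log^2r)^p.\tag{2.6}$$

Let $c_1>0$ be less than the decay rate in (2.3). For large $t$ and $j\ge0$ define

$$\mu_j=c_1t\Big(1+\frac1{8C_0}\Big)^j,\qquad\lambda_j=\frac{\mu_j}{4C_0},\qquad R_j=\max\Big\{R(\lambda_j),\frac t{\log t}\Big\},$$

and let $\rho_0=t$, $\rho_{j+1}=\rho_j+R_j+1$. The second entry in the maximum matters for only $O(\log t)$ indices. Summing a geometric series, we find

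$$R_j\le\lambda_j,\qquad\rho_{j+1}\le Ct+CR(\lambda_j)\le C\mu_j .\tag{2.7}$$

Here and in the next theorem the constants may also depend on $C_0$ and $K$. Call $t$ *admissible for $i$* if $G(k,R_j,\lambda_j)$ holds for all $j\ge0$ and all $k$ with $|k-x_i|\le\rho_j+1$.

**Theorem 2.1:** There is a constant $t_0$ with the following property. If every $i$ has an admissible $t_i\ge t_0$, then $S$ has a Riesz basis $\{B_i\}$ such that

$$c\sum c_i^2\le\Big\|\sum c_iB_i\Big\|_0^2\le\Big\|\sum c_iB_i\Big\|^2\le C\sum c_i^2\tag{2.8}$$

and, with $r_i=Ct_i$,

$$\|B_i\|_{m,\Omega\setminus Q(x_i,r)}\le\begin{cases}Ce^{-cr},&r\ge0,\\ Ce^{-c\omega(r)},&r\ge r_i.\end{cases}\tag{2.9}$$

**Proof:** We truncate $\psi_i$ and then push the residual outward repeatedly. Say that a functional *lives on* $U$ if it annihilates all functions vanishing on $U$.

Fix $i$ and $t=t_i$. Let $u_0=\eta\psi_i$, where $\eta$ is a cutoff between $Q(x_i,t-1)$ and $Q(x_i,t)$. Let $g_0$ be the sum of $A(\psi_i,b_l)L_l$ over the regions $\Omega_l\subset Q(x_i,t)$. By (2.3), the functional $f_0=g_0-A(u_0,\cdot)$ has norm at most $e^{-\mu_0}$ if $t_0$ is large. It lives on $Q(x_i,\rho_0)$.

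Suppose that $f_j$ lives on $Q(x_i,\rho_j)$ and that $\|f_j\|_*\le e^{-\mu_j}$. Take a smooth partition of unity $\{\zeta_k\}$ by integer translates, with $\zeta_k$ supported in $k+(-1,1)^d$. Then $f_j$ is the sum of at most $C\rho_j^d$ functionals $v\mapsto f_j(\zeta_kv)$. Each is bounded by $Ce^{-\mu_j}\|v\|_{m,Q(k,1)}$.

Apply Lemma 2.3 to each of them and add the results. We obtain $u_{j+1}\in H(Q(x_i,\rho_{j+1}))$ and a source $g_{j+1}$ such that

$$f_{j+1}=f_j+g_{j+1}-A(u_{j+1},\cdot)$$

lives on $Q(x_i,\rho_{j+1})$. By (2.7), for $t_0$ large,

$$\|f_{j+1}\|_*\le C\rho_j^de^{-\mu_j-\lambda_j}\le e^{-\mu_{j+1}},\qquad\|u_{j+1}\|\le C\rho_{j+1}^{d+2m}e^{-3\mu_j/4}\le e^{-\mu_j/2}.$$

The last bound also holds for the size of $g_{j+1}$.

Put $B_i=\sum_ju_j$. Since

$$f_j=\sum_{l\le j}g_l-A\Big(\sum_{l\le j}u_l,\cdot\Big)\longrightarrow0,\tag{2.10}$$

and sources annihilate functions with zero volumes, $B_i$ belongs to $S$.

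The term $u_{j+1}$ contributes outside $Q(x_i,r)$ only if $\rho_{j+1}>r$. By (2.7) this forces $\mu_j\ge cr$. If $r\ge Ct$ with $C$ large, it forces $R(\lambda_j)\ge cr$, and hence $\mu_j\ge c\omega(r)$. This proves (2.9), and also

$$\|B_i-\psi_i\|_{m,\Omega\setminus Q(x_i,r)}\le Ce^{-c\max(r,t_0)},\qquad r\ge0 .\tag{2.11}$$

It follows that $|L_lB_i-\delta_{il}|\le Ce^{-ct_0}e^{-c|x_i-x_l|}$. For large $t_0$, Schur's test shows that the matrix $(L_lB_i)$ is within $1/2$ of the identity on $\ell^2$. Now (2.2) shows that $\{B_i\}$ is a basis of $S$ satisfying (2.8). ∎

## 3. Counting Local Solutions.

Let $\Omega$ be a union of cubes of the grid $sZ^d$. A *layer* is a set $U\setminus U'$ as in (2.1), where both boxes are unions of grid cubes. Given an integer $J$, a *net* in a grid cube is a translate of $(s/J)\{0,\dots,J-1\}^d$ lying in that cube. Its points are the vertices of $(J-1)^d$ *small cubes* of side $s/J$.

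**Lemma 3.1:** There is a constant $J$ with the following property. Choose a net in each of the $N$ grid cubes of a layer $U\setminus U'$. Let $v\in\mathcal N(U)$, and suppose that its integrals over all the small cubes are at most $\varepsilon$ in absolute value. Then

$$|v|_{m,U'}\le\tfrac12|v|_{m,U}+CN^{1/2}s^{-m-d/2}\varepsilon .$$

**Proof:** Consider first one grid cube, with $s=1$. Use the Poincaré inequality on the small cubes, and the trace inequality on the remaining strip, whose width is at most $1/J$. This gives

$$\|v\|_0\le CJ^{-1/2}\|v\|_1+CJ^d\varepsilon .$$

For every $\kappa>0$ we also have $\|v\|_{m-1}\le\kappa|v|_m+C_\kappa\|v\|_0$. Hence, for $J$ large in terms of $\kappa$,

$$\|v\|_{m-1}\le4\kappa|v|_m+C_{\kappa,J}\,\varepsilon .$$

After scaling and summing over the layer, the sum $X$ on the right of (2.1) is at most

$$C\kappa|v|_{m,U}+C_{\kappa,J}N^{1/2}s^{-m-d/2}\varepsilon .$$

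By (2.1), $|v|_{m,U'}\le\frac14|v|_{m,U}+CX$. Now take $\kappa$ small. ∎

Fix $k$ and $R_0\le R\le M$, and write $\mathcal N=\mathcal N(Q(k,R))$. Let $q$ be a Hilbert norm on $\mathcal N$ equivalent to $\|\cdot\|$. We say that $q$ has *defect at most $n$ on $U$* if $|v|_{m,U}\le q(v)$ on a closed subspace of codimension at most $n$.

Suppose that this holds with $U=Q(k,r)$, $1\le r\le R$. Let $V\subset H^m(U)$ be spanned by the $q$-orthogonal complement of that subspace and the polynomials of degree less than $m$. By the Poincaré inequality,

$$\dim V\le n+C,\qquad\operatorname{dist}_{H^m(U)}(v,V)\le CR^mq(v),\quad v\in\mathcal N.\tag{3.1}$$

The next lemma adapts the determinant argument used by Colding and Minicozzi [4] and Li [14] for harmonic functions of polynomial growth.

**Lemma 3.2:** Let $U_0\supset\dots\supset U_T$, where $T\ge7\lambda$, and suppose that $|v|_m\le e^\lambda q(v)$ on $\mathcal N$. Suppose that for $1\le l\le T$ the inequality

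$$|v|_{m,U_l}\le\tfrac12|v|_{m,U_{l-1}}+\tfrac14q(v)$$

holds on a subspace of codimension $k_l$. Then $q$ has defect at most $\frac2T\sum k_l$ on $U_T$.

**Proof:** Let $F$ be a subspace of finite dimension $n$ on which $|v|_{m,U_T}\ge q(v)$. Let $D_l$ be the Gram determinant of a fixed basis of $F$ for the form $|\cdot|^2_{m,U_l}$.

The eigenvalues of the $l$th form relative to the preceding one are at most 1. At least $n-k_l$ of them are at most $(3/4)^2$. Therefore

$$e^{-2\lambda n}\le D_T/D_0\le(3/4)^{2(nT-\sum k_l)}.$$

Since $7\log(4/3)>2$, we obtain $n\le\frac2T\sum k_l$. This bounds the dimension of the positive spectral subspace of the form $|v|^2_{m,U_T}-q(v)^2$. On its orthogonal complement the form is nonpositive. ∎

**Corollary 3.1:** For $\lambda\ge1$, the norm $e^{-\lambda}\|\cdot\|$ has defect at most $C\lambda^{d-1}$ on $Q(k,R/2)$.

**Proof:** Choose $s$ between $R/(100\lambda)$ and $R/(50\lambda)$, with $M/s$ an integer if $M$ is finite. There is room for $\lceil7\lambda\rceil$ layers between $Q(k,R/2)$ and $Q(k,R)$. Each has at most $C\lambda^{d-1}$ cubes, so $\varepsilon=0$ in Lemma 3.1 on a subspace of codimension at most $C\lambda^{d-1}$. Apply Lemma 3.2. ∎

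For $m=1$, a local approximation estimate of this kind is the basis of [11]. In Section 6 we shall use Lemma 3.2 with much smaller $k_l$, because the volumes will control most of each layer.

## 4. Random Partitions and Two Examples.

Let $Y\subset\overline\Omega$ be a set of *sites*, with mutual distances at least $1/\Lambda$, which meets every $Q(x,\Lambda)$. Let $z_y$, $y\in Y$, be independent random points with laws $\nu_y$. A *random partition* depends measurably on these points, subject to two conditions:

- It is always regular, with fixed $x_i$ and $\Lambda$.
- The region $\Omega_i$ depends only on the $z_y$ with $|y-x_i|\le\Lambda$.

To each site we assign an index $i(y)$ with $|y-x_{i(y)}|\le\Lambda$. Let $F_y(z,v)$ be the value that $L_{i(y)}v$ takes when $z_y$ is replaced by $z$ and the other points are unchanged.

We call the random partition *generic* if, for each $y$ and each value of the other points, there is a $\Lambda$-bi-Lipschitz map $\Phi_y:(0,1)^d\to Q(y,\Lambda)$ with two properties. First, $\nu_y$ is at least $1/\Lambda$ times Lebesgue measure on the image of $\Phi_y$. Second, for every closed box $D\subset(0,1)^d$,

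$$\int_{\Phi_y(D)}v=\sum_{\xi\text{ a vertex of }D}\pm F_y(\Phi_y(\xi),v),\tag{4.1}$$

with alternating signs. In words, $z_y$ is a movable corner of a region.

**Example 1: Perturbed triangulations.** Take a shape regular triangulation with simplices of size about 1. Let the sites be its interior vertices. Replace each site $y$ by a point $z_y$ uniform in the ball of radius $\delta$ about $y$, where $\delta>0$ is any sufficiently small number. Let $\Omega_{i(y)}$ be a simplex with vertex $z_y$.

Let $\beta_0,\dots,\beta_d$ be the barycentric coordinates with respect to $y$ and the other $d$ vertices of this simplex. When $z_y=z$, the simplex is, up to a null set,

$$\{x:\ \beta_0(x)>0,\quad\beta_j(x)/\beta_0(x)\ge\beta_j(z)/\beta_0(z)\ \text{ for }1\le j\le d\}.$$

In the coordinates $\beta_j/\beta_0$ it is thus an orthant with corner $z$. Inclusion and exclusion gives (4.1), with $\Phi_y$ the rescaled inverse coordinate map on a cube of side $c\delta$. Hence the partition is generic.

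**Example 2: Notched partitions.** Let $1/\delta$ be a large integer. Let the sites be the $y\in Z^d$ with $y+(0,1)^d\subset\Omega$, and let $z_y$ be uniform on

$$W_y=y+\{\xi\in(0,1)^d:\ \min_j\xi_j<\delta\}.$$

The *notch* $[y,z_y]$ is the box with opposite corners $y$ and $z_y$. Its thickness is less than $\delta$. We call a random partition with these sites and laws *notched* if

$$F_y(z,v)=\pm\int_{[y,z]}v+(\text{a term independent of }z).\tag{4.2}$$

Such a partition is generic, with $\Phi_y$ affine.

For instance, start from the Cartesian partition and let each cube hand its notch to a neighbor. Or start from any regular partition, and give each notch to a fixed region at bounded distance which does not meet $y+(0,1)^d$. For small $\delta$ every region retains a cube of fixed size. In both cases the number of regions is unchanged, and at most a fraction $\delta$ of each unit cube changes hands.

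The next lemma says that the observed volumes control those which would have been observed for most other positions of the corners. Its proof is the sample compression argument of Littlestone and Warmuth (see [8]), applied to a basis of maximal volume.

**Lemma 4.1:** Let $U\subset\Omega$ be a box, and let $V\subset H^m(U)$ have dimension at most $n$, where $n\ge1$. Let $Y'$ consist of $N$ sites with mutual distances greater than $4\Lambda$ and with $Q(y,2\Lambda)\subset U$. Fix $V$ and all $z_y$ with $y\notin Y'$. Call a position $z$ *good* for $y\in Y'$ if

$$|F_y(z,v)|\le Cn\Big(\max_{y'\in Y'}|L_{i(y')}v|+\operatorname{dist}_{H^m(U)}(v,V)\Big)\quad\text{for all }v\in H^m(U),\tag{4.3}$$

and *bad* otherwise. For a suitable constant $C$ and every $\tau>0$,

$$\Pr\Big\{\sum_{y\in Y'}\nu_y(\text{bad positions})>n+\tau\Big\}\le e^{-\tau}\sum_{j\le n}\binom Nj .$$

**Proof:** By the separation of the sites, the maps $F_y$, $y\in Y'$, are now fixed. Hence the restrictions $\phi_y=F_y(z_y,\cdot)|_V$ are independent. For $I\subset Y'$ with $|I|\le n$, put

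$$Z_I=\Big\{\sum_{y\in I}a_y\phi_y:|a_y|\le1\Big\},\qquad\pi_{y,I}=\nu_y\{z:F_y(z,\cdot)|_V\notin Z_I\}.$$

Condition on the points indexed by $I$. If $\sum_{y\notin I}\pi_{y,I}>\tau$, the probability that $Z_I$ contains every $\phi_y$ is $\prod_{y\notin I}(1-\pi_{y,I})\le e^{-\tau}$. Outside an event of the stated probability, therefore, every $I$ for which $Z_I$ contains all the $\phi_y$ satisfies $\sum_{y\in Y'}\pi_{y,I}\le n+\tau$.

Such an $I$ always exists. Choose among the $\phi_y$ a basis of their span whose determinant has maximal absolute value, and apply Cramer's rule.

Finally, if $F_y(z,\cdot)|_V\in Z_I$, then $|F_y(z,v)|\le n\max_{y'}|L_{i(y')}v|$ on $V$. All these functionals have norm at most $C$ on $H^m(U)$, so (4.3) follows. ∎

## 5. B-Splines for Laplacian Histosplines.

In this section we assume one of the following.

- (a) $\Omega=R^d$ and the coefficients are constant. This includes every $J_m$.
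- (b) $\Omega$ is a cube and $A(u,u)=J_1(u)$.
- (c) $d=2$, $m=1$, $\Omega$ is a square or the plane, and the coefficients are arbitrary.

These cases share a known property, the propagation of smallness from sets of positive measure.

**Lemma 5.1:** For each $\kappa>0$ there are $C_\kappa$ and $\theta\in(0,1)$ such that

$$\|v\|_{0,Q(k,R/4)}\le C_\kappa\|v\|_{0,E}^\theta\|v\|_{0,Q(k,R)}^{1-\theta}$$

whenever $v\in\mathcal N(Q(k,R))$, $E\subset Q(k,R/4)$ and $|E|\ge\kappa R^d$.

**Proof:** We use the following result [2, Theorem 4]. Let $h$ be analytic in a ball of radius $2\rho$, with $|D^\alpha h|\le h_0|\alpha|!(a\rho)^{-|\alpha|}$ there. Let $E$ occupy at least a fraction $\kappa$ of the concentric ball of radius $\rho$. Then on that ball $|h|\le C(|E|^{-1}\int_E|h|)^\theta h_0^{1-\theta}$, where $C$ and $\theta$ depend only on $d,a,\kappa$.

In case (a), scale to $R=1$. The interior analytic estimates for elliptic equations with constant coefficients, and a finite chain of balls, give the assertion.

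In the other cases, even or odd reflection extends $v$ to a solution on the full cube $k+(-R,R)^d$, with the same ellipticity bounds. The number of copies is bounded, because $\kappa R^d\le M^d$. Thus (b) follows from (a).

For (c), let $D$ be a disc whose double lies in the full square. Then $v=h\circ\chi$ on $D$, where $h$ is harmonic and $\chi$ is a quasiconformal map onto the unit disc which preserves centers and has bounded dilatation [3]. By Mori's theorem, $\chi(\frac12D)$ lies in a fixed smaller disc. By the area distortion theorem, $|\chi(E\cap\frac12D)|$ is bounded below in terms of $|E\cap\frac12D|/|D|$. Both theorems are in [3].

The analytic result for $h$ now gives the inequality for $v$ on $\frac12D$, in supremum norms. Local boundedness of solutions, and Chebyshev's inequality on $E$, convert these to $L^2$ norms. A chain of discs completes the proof. ∎

**Lemma 5.2:** Let the partition be generic. There are constants $C_0,K$ such that, for large $\lambda$ and $K\lambda^{1/p}\le R\le\lambda$, the probability that $G(k,R,\lambda)$ fails is at most $e^{-cR^d}$.

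**Proof:** We may suppose $R\le M$. By Corollary 3.1 and (3.1), on $U=Q(k,R/2)$ there is a nonrandom space $V$ with

$$n=\dim V\le C(C_0\lambda)^{d-1},\qquad\operatorname{dist}_{H^m(U)}(v,V)\le CR^me^{-C_0\lambda}\|v\|,\quad v\in\mathcal N .$$

Choose $N\ge cR^d$ sites with mutual distances greater than $4\Lambda$ and with $Q(y,2\Lambda)\subset Q(k,R/4)$. Since $d/p=d-1$, we have $n/N\le CC_0^{d-1}K^{-d}$.

Let $\eta>0$ be a small constant. If $K$ is large in terms of $C_0$ and $\eta$, then $n\le\eta N/2$ and $\sum_{j\le n}\binom Nj\le e^{\eta N/4}$. Apply Lemma 4.1 with $\tau=\eta N/2$. Except with probability $e^{-\eta N/4}$, the bad positions have total $\nu_y$-measure at most $\eta N$. We show that (2.4) then holds.

Let $v\in\mathcal N$ with $\|v\|=1$. We may assume that $[v]_{Q(k,R)}\le e^{-C_0\lambda}$, since otherwise (2.4) is trivial. By (4.3), $|F_y(z,v)|\le\lambda^Ce^{-C_0\lambda}$ at good positions.

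Put $\sigma=e^{-C_0\lambda/(d+1)}$. Let $E_y$ be the set of $\xi\in(0,\frac12)^d$ for which $\Phi_y$ maps every vertex of $\xi+[0,\sigma]^d$ to a good position. Then $\sum|E_y|\ge(2^{-d}-C\eta)N$. Fix $\eta$ so that this is at least $2^{-d-1}N$. The set $E=\bigcup\Phi_y(E_y)$ then has measure at least $\kappa R^d$, where $\kappa$ does not depend on $C_0$ or $K$.

Put $w=v\circ\Phi_y$. The Jacobian of $\Phi_y$ is bounded above and below in absolute value. Hence (4.1) gives, for almost every $\xi\in E_y$,

$$|w(\xi)|\le C\sigma^{-d}\lambda^Ce^{-C_0\lambda}+C\sigma^{-d}\int_{[0,\sigma]^d}|w(\xi+a)-w(\xi)|\,da .$$

The last term has $L^2$ norm at most $C\sigma|w|_{1,(0,1)^d}$. Summing over $y$, we get $\|v\|_{0,E}\le\lambda^C\sigma$. Lemma 5.1 now gives $\|v\|_{0,Q(k,2)}\le C(\lambda^C\sigma)^\theta$. By (2.1) and interpolation,

$$\|v\|_{m,Q(k,1)}\le C\|v\|_{m-1,Q(k,2)}^{1/2}\le C\|v\|_{0,Q(k,2)}^{1/(2m)}\le C(\lambda^C\sigma)^{\theta/(2m)} .$$

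With $C_0=4m(d+1)/\theta$, this is at most $e^{-\lambda}$ for large $\lambda$. ∎

**Theorem 5.1:** Assume (a), (b) or (c), and let the partition be generic. Then almost surely $S$ has a basis satisfying (2.8) and (2.9) with $\omega(r)=r^{d/(d-1)}$. The radii satisfy

$$\Pr\{r_i>t\}\le C\exp\big(-c(t/\log t)^d\big),\qquad t\ge2 .$$

**Proof:** Use the pair (2.5). By (2.7), $\rho_j\le CR_j^p$. By Lemma 5.2, the probability that a large $t$ is not admissible for $i$ is at most

$$\sum_jCR_j^{pd}e^{-cR_j^d}\le C\exp\big(-c(t/\log t)^d\big).$$

Here we used that $R_j$ equals $t/\log t$ for $O(\log t)$ indices and then grows geometrically. Let $t_i$ be the least admissible integer which is at least $t_0$. Almost surely all the $t_i$ are finite, and Theorem 2.1 applies. ∎

The argument also covers point data, and in particular thin plate splines.

**Corollary 5.1:** Let $\Omega=R^d$, $A(u,u)=J_m(u)$ and $m>d/2$. Let the points $x_i$ form a set of sites, and let the $z_i$ be independent and uniform in the balls of a small radius $\delta$ about them. Then Theorem 5.1 holds for the space $S$ defined by $L_iv=v(z_i)$.

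**Proof:** Read $\Omega_i$ as the ball about $x_i$, and take $b_i=1$ on this ball, with disjoint supports. The $L_i$ are bounded on $H^m$ of these balls. Lemma 2.1 becomes the standard inequality for scattered values [5]. In Lemma 5.2 we have $F_y(z,v)=v(z)$, so $E$ can be taken to be the set of good positions itself.

The only other change is in (2.2), where we must show that $\|u\|\le C\|u\|_0$ on $S$. Since $A(u,b_i)=(-1)^m\int u\,\Delta^mb_i$, we have

$$A(u,u)=\sum A(u,b_i)L_iu\le C\|u\|_0\|u\| ,$$

and interpolation gives the required bound. ∎

## 6. B-Splines for Arbitrary Bounded Coefficients.

For general $d$, $m$ and $a_{\alpha\beta}$, unique continuation can fail, and Lemma 5.1 is not available. We proceed instead through a sequence of annuli. In each annulus a small defect implies that few positions are bad. Few bad positions imply in turn a smaller defect further inside.

**Lemma 6.1:** Let the partition be notched, and take $C_0=1$. There is a constant $K$ such that, for large $\lambda$ and $R=K\lambda^{1/p}\log^2\lambda$, the probability that $G(k,R,\lambda)$ fails is at most $\exp(-\frac12\log^2\lambda)$.

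**Proof:** We may suppose that $R\le M$ and $R\le\lambda$. The constants below do not depend on $K$.

Put $b=\log\lambda$ and $q_0=e^{-2\lambda}\|\cdot\|$. By Corollary 3.1, $q_0$ has defect at most $n_0=C\lambda^{d-1}$ on $Q(k,R/2)$. Let $n_j=2^{-j}n_0$, and let $j_*\le Cb$ be the first index with $n_{j_*}<1$. Put

$$a=\frac R{4j_*}\ge cK\lambda^{1/p}b,\qquad Q_j=Q(k,R/2-ja).$$

Let $Y_j$ be the set of sites with

$$R/2-(j+\tfrac34)a\le|y-k|\le R/2-(j+\tfrac14)a .$$

With a large constant $C_1$, define

$$q_{j+1}(v)=\lambda^{C_1}\Big(q_j(v)^2+\sum_{y\in Y_j}(L_{i(y)}v)^2\Big)^{1/2}.$$

The norm $q_j$ depends only on the $z_y$ with $|y-k|>R/2-ja$.

*Claim:* Let $j<j_*$. Fix these $z_y$, and suppose that $q_j$ has defect at most $n_j$ on $Q_j$. Then, except with conditional probability $Ce^{-b^2}$, the norm $q_{j+1}$ has defect at most $n_{j+1}$ on $Q_{j+1}$.

To prove the claim, take $V$ from (3.1). Its dimension is $n\le Cn_j$. Divide $Y_j$ into a bounded number of classes, each with mutual distances greater than $4\Lambda$. Apply Lemma 4.1 to each class, with $U=Q_j$ and

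$$\tau=n\log(N+1)+b^2\le Cn_jb^2 .$$

Each $\nu_y$ dominates Lebesgue measure on $W_y$. So, except with probability $Ce^{-b^2}$, the bad positions in $\bigcup_{y\in Y_j}W_y$ have Lebesgue measure at most $Cn_jb^2$.

We next place layers inside this union. For a positive integer $\rho$, consider the wall between the boxes

$$k+(-\rho,\rho+\delta)^d\quad\text{and}\quad k+(-\rho+\delta,\rho)^d .$$

Let $\rho$ range over the integers in the middle third of $[R/2-(j+1)a,\ R/2-ja]$. This gives at least $a/4$ walls. Their intersections with $\Omega$ lie, up to null sets, in $\bigcup_{y\in Y_j}W_y$.

Cut each wall into $\lceil56\lambda/a\rceil$ layers of equal thickness $s$. We obtain $T\ge14\lambda$ nested layers, with $s\ge ca/\lambda$. Since $1/s$ is an integer, each of their grid cubes lies in a single $W_y$.

Call a grid cube *bad* if the bad positions in it have measure at least $(s/J)^d$. There are at most $Cn_jb^2s^{-d}$ bad cubes. In any other cube, averaging over translations gives a net all of whose points are good. By (4.2), the integral of $v$ over a small cube of this net is an alternating sum of $2^d$ values $F_y(z,v)$ at good positions. By (4.3) and (3.1), its absolute value is at most

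$$\lambda^C\Big(q_j(v)+\max_{y\in Y_j}|L_{i(y)}v|\Big).$$

In each bad cube choose any net. For the $l$th layer, impose on $v$ the linear conditions that its integrals over the small cubes of these nets vanish. The numbers $k_l$ of conditions satisfy $\sum k_l\le Cn_jb^2s^{-d}$.

If $C_1$ is large, Lemma 3.1 now verifies the hypotheses of Lemma 3.2 for $q_{j+1}$, with $2\lambda$ in place of $\lambda$. Here $U_0=Q_j$, and $U_l$ is the inner box of the $l$th layer. The defect of $q_{j+1}$ on $Q_{j+1}$ is therefore at most

$$\frac{Cn_jb^2s^{-d}}\lambda\le\frac{Cn_jb^2\lambda^{d-1}}{a^d}\le CK^{-d}b^{2-d}n_j\le\frac{n_j}2 ,$$

provided $K$ is large. This proves the claim.

Except with probability $Cj_*e^{-b^2}$, the defect of $q_{j_*}$ on $Q(k,R/4)$ is less than 1, and hence is zero. Then for every $v\in\mathcal N$,

$$|v|_{m,Q(k,R/4)}\le q_{j_*}(v)\le e^{Cb^2}\big([v]_{Q(k,R)}+e^{-2\lambda}\|v\|\big).$$

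Since $b^2=o(\lambda)$, Lemma 2.1 gives (2.4). ∎

**Theorem 6.1:** Let $A$ be any form satisfying the assumptions of Section 2, and let the partition be notched. Then almost surely $S$ has a basis satisfying (2.8) and (2.9) with $\omega(r)=(r/\log^2r)^{d/(d-1)}$. The radii satisfy

$$\Pr\{r_i>t\}\le C\exp(-c\log^2t),\qquad t\ge2 .$$

**Proof:** Use the pair (2.6). By Lemma 6.1 and (2.7), a large $t$ fails to be admissible for $i$ with probability at most

$$\sum_jC\lambda_j^d\exp(-\tfrac12\log^2\lambda_j)\le C\exp(-c\log^2t).$$

Conclude as in Theorem 5.1. ∎

The law of the partition in this theorem does not depend on the coefficients.

In computation one uses patches of a fixed radius. The next theorem gives the localization of the sources together with a stability constant polynomial in the mesh size. These are the two properties on which the analysis in [12] rests. After scaling to the unit cube, the mesh size is $1/M$.

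**Theorem 6.2:** Let $\Omega$ be a cube, and assume the hypotheses of Theorem 5.1 or of Theorem 6.1, with the corresponding $\omega$. There is a constant $r_0$ such that, for each $r\ge r_0$, the following holds with positive probability.

For every $i$ there are $u^i\in H(Q(x_i,r))$ and a source $g^i$ supported in $Q(x_i,r)$, with $\|g^i\|_0\le C$, such that $\{u^i\}$ satisfies (2.8) and

$$\Big|A(u^i,v)-\int g^iv\Big|\le Ce^{-c\omega(r)}\|v\|_{m,Q(x_i,r)},\qquad v\in H.\tag{6.1}$$

If $H=H_0^m(\Omega)$ and $\omega(r)\ge C\log M$, then also

$$\Big\|\sum c_ig^i\Big\|_0\ge cM^{-2m}\Big(\sum c_i^2\Big)^{1/2}.\tag{6.2}$$

Under the hypotheses of Theorem 5.1, the probability is at least $1-CM^d\exp(-c(r/\log r)^d)$.

**Proof:** Carry out the construction of Theorem 2.1 with $t$ a small fixed multiple of $r$. Stop at the last $j$ with $\rho_j\le r-1$. Then $j=O(\log r)$, and $\mu_j\ge c\omega(r)$ by (2.7).

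The construction requires the events $G(k,R_l,\lambda_l)$ for $l<j$ and all $k$. Each fails with probability at most $\pi=C\exp(-c\log^2r)$. Each shares random points with at most $D=Cr^d\log r$ of the others. For large $r$ we have $e\pi(D+1)\le1$, so by the Lovász local lemma [1] they all hold with positive probability. In the setting of Theorem 5.1, Lemma 5.2 and a union bound give the stated probability.

Let $u^i$ and $g^i$ be the partial sums in (2.10). The residual has norm at most $e^{-\mu_j}$ and lives on $Q(x_i,r-1)$, so a cutoff gives (6.1). The partial sums satisfy (2.11). This gives the upper bound in (2.8) by Schur's test, and the lower bound through the matrix $(L_lu^i)$.

Finally let $H=H_0^m(\Omega)$ and $u=\sum c_iu^i$. The Friedrichs inequality and (6.1) give

$$cM^{-2m}\|u\|^2\le A(u,u)\le\Big(\Big\|\sum c_ig^i\Big\|_0+Cr^{d/2}e^{-c\omega(r)}\Big(\sum c_i^2\Big)^{1/2}\Big)\|u\| .$$

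Together with (2.8), this proves (6.2). ∎

## 7. The Exponent Cannot Be Increased.

The lower bound needs no randomness. It measures the influence, near a given point, of all the distant basis functions.

**Theorem 7.1:** Let $\Omega=R^d$ and $A(u,u)=J_m(u)$, and let the partition be regular. Let $\{B_i\}$ be any Riesz basis of $S$ in $L^2$. Then for every $x$ and all sufficiently large $r$,

$$\sum_{|x_i-x|>r}\|B_i\|_{0,Q(x,1)}^2\ge\exp\big(-Cr^{d/(d-1)}\log r\big).\tag{7.1}$$

**Proof:** The harmonic polynomials of degree at most $n$ form a space of dimension at least $cn^{d-1}$. Take $n=\lceil Cr^p\rceil$, so that this exceeds the number of $i$ with $|x_i-x|\le r$. There is then such a polynomial $v$, with $\|v\|_{0,Q(x,1)}=1$, which is orthogonal on $Q(x,1)$ to all the corresponding $B_i$.

Let $\eta$ be a cutoff between $Q(x,n^2)$ and $Q(x,n^2+1)$. Expanding $v$ in Legendre polynomials on $Q(x,1)$ gives $\|\eta v\|\le n^{Cn}$. Let $u\in S$ have the same volumes as $\eta v$. By (2.2), $\|u\|\le n^{Cn}$.

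Since $\Delta^mv=0$, Lemma 2.2 applies to $\eta v-u$ with $U=Q(x,n^2)$. For large $r$ it gives

$$\|v-u\|_{0,Q(x,1)}\le Ce^{-cn^2}n^{Cn}\le\tfrac12 .$$

Write $u=\sum c_iB_i$. For large $r$ we have $\sum c_i^2\le n^{Cn}$, and

$$\tfrac12\le\int_{Q(x,1)}uv=\sum_{|x_i-x|>r}c_i\int_{Q(x,1)}B_iv .$$

The Cauchy–Schwarz inequality yields (7.1). ∎

In particular, no stable basis of Laplacian histosplines on $R^d$ is supported within a fixed distance of its regions, and none decays like $\exp(-cr^{p'})$ with $p'>p$.

For the basis of Theorem 5.1, the Borel–Cantelli lemma gives $r_i\le|x_i-x|/2$ for all but finitely many $i$. The left side of (7.1) is then at most $\exp(-cr^p)$ for large $r$. On generic partitions, Problem B for $J_m$ on $R^d$ is therefore solved up to the factor $\log r$ in (7.1). We have not determined whether that factor, or the logarithms in Theorem 6.1, can be removed.
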